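\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd}

\newcommand{\mK}{\textsc{miniKanren}}
\newcommand{\rn}[1]{\mbox{[\textsc{#1}]}}
\newcommand{\task}[2]{\langle #1,\,#2\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\fresh}{\mathbf{fresh}}
\newcommand{\init}{\mathit{init}}
\newcommand{\FV}{\mathit{FV}}
\newcommand{\mgu}{\mathit{mgu}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\app}{\mathtt{append}^o}

\begin{document}

\title{A Counting Proof for the Scheduling Complexity of Interleaving Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Counting Proof for Scheduling Complexity}
\institute{}
\maketitle

\begin{abstract}
Rozplokhas and Boulytchev showed that the scheduling cost of interleaving search in \mK{} can be
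read off a symbolic execution of the goal. Their theorem covers terminating goals in disjunctive
normal form whose calls give ground, pairwise distinct answers. We give a short proof of it under
the same restrictions, with explicit constants. Recurrences for the cost are replaced by one count
of visits to the nodes of the search state. Symbolic and actual execution are compared by observing
that they partition the same set of ground solutions.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The relational language \mK~\cite{TRS} owes its completeness to \emph{interleaving
search}~\cite{Transformers}, in which the branches of a disjunction take turns. Suspended branches
are kept in a tree, and every step has to descend this tree to reach the branch whose turn has come.
The cost of these descents, called \emph{scheduling}, can dominate the evaluation.

Consider the following definition of list concatenation, the leading example of~\cite{Scheduling}:
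\[
\begin{array}{l}
\app = \lambda\,a\,b\,c\,.\;(a\equiv\mathtt{Nil}\,\land\,c\equiv b)\;\lor\\
\qquad\fresh\;x\,y\,z\,.\;
a\equiv\mathtt{Cons}(x,y)\,\land\,\app(y,b,z)\,\land\,c\equiv\mathtt{Cons}(x,z).
\end{array}
\]
For ground lists $a$, $b$ and a free $c$, its scheduling cost is quadratic in the length of $a$. If
the last two conjuncts are exchanged, the cost becomes linear.

The main theorem of Rozplokhas and Boulytchev~\cite[Theorem~4.1]{Scheduling} explains such effects.
It applies to terminating goals in disjunctive normal form whose calls give ground, pairwise
distinct answers. Roughly, it says that the scheduling cost which a goal adds to that of its calls
is proportional to the number of steps made \emph{outside the longest call in tail position}, and
that symbolic execution computes the quantities involved. The original proof, the only one known to
us, goes through twelve lemmas. It derives exact recurrences for the cost, approximates them, lifts
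the approximations to conjunctions and then to disjunctions, and compares symbolic and actual
substitutions up to renaming.

This paper proves the theorem from two observations. The first concerns scheduling
(Section~\ref{sec:scheduling}). Leave aside the nodes of the tree that are internal to calls. All
but a fixed number of the others are created together with an equality or a call, whose steps can
pay for the visits to that node. Moreover, the longest tail call never visits a node twice in a row.
The second observation concerns symbolic execution (Section~\ref{sec:symbolic}). If a substitution
is read as the set of its ground instances, then the actual answers and the symbolic continuations
form the same partition of the same set, and no renaming has to be tracked.

No lemma of~\cite{Scheduling} is used. Like the original proof, ours relies on the existence of most
general unifiers and on the soundness and completeness of the operational
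semantics~\cite{Certified}. These are stated in Section~\ref{sec:background} together with the
restrictions. Section~\ref{sec:evaluation} compares the two proofs, and
Appendix~\ref{sec:proofs} contains ours in full.

\section{Background: Syntax and Semantics of \mK}
\label{sec:background}

This section fixes the language and its semantics, following~\cite{Certified,Scheduling}.

Terms are built from constructors, at least one of which is a constant, syntactic variables, and
logic variables $\cA=\{\alpha_1,\alpha_2,\dots\}$. We put $\cA_m=\{\alpha_1,\dots,\alpha_m\}$. An
\emph{atom} is an equality $u\equiv v$ or a call $R(\bar u)$ with a tuple of arguments $\bar u$.
Goals are built from atoms by the \emph{connectives} $\land$, $\lor$ and $\fresh\;x$. Each relation
has a definition $R=\lambda\bar x\,.\,g$ whose body has no free variables besides $\bar x$. In a
goal being evaluated only logic variables are free. A goal is in \emph{disjunctive normal form}
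(DNF) if it is a disjunction of one or more \emph{clauses}
\[
\fresh\;x_1\dots x_r\,.\;(\cdots(c_1\land c_2)\land\cdots)\land c_k
\qquad(r\ge0,\ k\ge1),
\]
where the $c_i$ are atoms and the prefix stands for $r$ nested connectives.

Substitutions are written on the right, and $\sigma\delta$ means ``first $\sigma$, then $\delta$''.
As usual, $\mgu(u,v)$ is an idempotent most general unifier involving only the variables of $u$ and
$v$. Thus, if $\delta=\mgu(u,v)$, then $h$ unifies $u$ and $v$ iff $h=\delta h$.

An \emph{environment} $e=(\tau,m)$ consists of a substitution and the number of allocated variables.
A \emph{state} is a leaf $\task{g}{e}$, a sum $s_1\oplus s_2$, or a product $s\otimes g$. There is
also a terminal state $\Diamond$. The deterministic rules in Fig.~\ref{fig:rules} give each state a
\emph{trace}. A transition is labelled either by $\circ$ or by an environment, called an
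\emph{answer}.

\begin{figure}[t]
\small
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{lr}
\task{u\equiv v}{(\tau,m)}\xrightarrow{\circ}\Diamond
  \quad\mbox{if $u\tau$, $v\tau$ have no unifier} & \rn{UnifyFail}\\
\task{u\equiv v}{(\tau,m)}\xrightarrow{(\tau\delta,\,m)}\Diamond
  \quad\mbox{if }\delta=\mgu(u\tau,v\tau) & \rn{UnifySuccess}\\
\task{\fresh\;x\,.\,g}{(\tau,m)}\xrightarrow{\circ}\task{g[\alpha_{m+1}/x]}{(\tau,m+1)} & \rn{Fresh}\\
\task{R(\bar u)}{e}\xrightarrow{\circ}\task{g[\bar u/\bar x]}{e}
  \quad\mbox{if }R=\lambda\bar x\,.\,g & \rn{Invoke}\\
\task{g_1\lor g_2}{e}\xrightarrow{\circ}\task{g_1}{e}\oplus\task{g_2}{e} & \rn{Disj}\\
\task{g_1\land g_2}{e}\xrightarrow{\circ}\task{g_1}{e}\otimes g_2 & \rn{Conj}\\
s_1\oplus s_2\xrightarrow{l}s_2\quad\mbox{if }s_1\xrightarrow{l}\Diamond & \rn{DisjStop}\\
s_1\oplus s_2\xrightarrow{l}s_2\oplus s_1'\quad\mbox{if }s_1\xrightarrow{l}s_1' & \rn{DisjStep}\\
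s\otimes g\xrightarrow{\circ}\Diamond\quad\mbox{if }s\xrightarrow{\circ}\Diamond & \rn{ConjStop}\\
s\otimes g\xrightarrow{\circ}\task{g}{e}\quad\mbox{if }s\xrightarrow{e}\Diamond & \rn{ConjStopAns}\\
s\otimes g\xrightarrow{\circ}s'\otimes g\quad\mbox{if }s\xrightarrow{\circ}s' & \rn{ConjStep}\\
s\otimes g\xrightarrow{\circ}\task{g}{e}\oplus(s'\otimes g)
  \quad\mbox{if }s\xrightarrow{e}s' & \rn{ConjStepAns}
\end{array}
\]
\caption{Transition rules; $s'$ and $s_1'$ are non-terminal}
\label{fig:rules}
\end{figure}

A leaf $\task{g}{(\tau,m)}$ is \emph{well-formed} if $\cA_m$ contains the free variables $\FV(g)$
and all variables in the domain and range of $\tau$. All leaves in the trace of a well-formed leaf
are well-formed~\cite[Lemma~3]{Certified}. Evaluation of $g$ starts from
$\init(g)=\task{g}{(\varepsilon,n_{\init}(g))}$, where $\varepsilon$ is the identity and
$n_{\init}(g)$ is the least $n$ with $\FV(g)\subseteq\cA_n$.

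A \emph{valuation} of $V\subseteq\cA$ maps $V$ to ground terms. As a substitution, it fixes all
other variables. A valuation of the whole of $\cA$ is an \emph{assignment}. Every substitution
$\tau$ determines a non-empty set of assignments
\[
[\tau]=\{\tau f\mid f\mbox{ is an assignment}\}.
\]
For a set of assignments $F$, we write $F|_W$ for the set of their restrictions to $W\subseteq\cA$.
The denotational semantics gives each relation a set $\sem{R}$ of ground tuples, as in the least
Herbrand model. We write $f\models u\equiv v$ if $uf=vf$, and $f\models R(\bar u)$ if
$\bar uf\in\sem{R}$. We use soundness and completeness~\cite[Lemmas~7, 10 and~11]{Certified} for
atoms only: if $b$ is an atom and $\task{b}{(\tau,m)}$ is well-formed, then
\begin{equation}
\label{eq:adequacy}
\bigcup_{(\tau',m')}[\tau']|_{\cA_m}=\{f\in[\tau]\mid f\models b\}|_{\cA_m},
\end{equation}
where the union is over the answers of this leaf.

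The restrictions on the evaluated goal are those of~\cite{Scheduling}:
\begin{itemize}
\item The goal is in DNF.
\item Its trace is finite.
\item \emph{Groundness}: if a call $\task{R(\bar u)}{e}$ occurs as a leaf in the trace, then
$\bar u\tau'$ is ground for each answer $(\tau',m')$ of that call.
\item \emph{Answer uniqueness}: such a call never yields the same tuple $\bar u\tau'$ twice.
\end{itemize}

\section{Scheduling Complexity}
\label{sec:scheduling}

Two \emph{complexity factors} of a state $s$ with a finite trace are introduced
in~\cite{Scheduling}. The factor $d(s)$ is the number of transitions in the trace. The scheduling
factor $t(s)$ is the sum, over the non-terminal states of the trace, of the number of nodes on the
leftmost branch, the leaf included. For an equality both factors are $1$.

We relate the factors of a goal directly to those of the atoms it launches.

\begin{definition}
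Let $s=\task{g}{(\tau,m)}$ with $g$ in DNF. For a clause of $g$ with fresh variables
$x_1,\dots,x_r$, let $b_1,\dots,b_k$ be its atoms with each $x_j$ replaced by $\alpha_{m+j}$. The
clause has one \emph{job} of level $1$, namely $\task{b_1}{(\tau,m+r)}$. Each answer $e$ of a job of
level $i<k$ gives one job $\task{b_{i+1}}{e}$ of level $i+1$. Jobs of level $k$ are \emph{final}.
The jobs of $s$ are those of all its clauses, counted with multiplicity.
\end{definition}

Let $D$ and $T$ be the sums of $d$ and of $t$ over the jobs of $s$. Let $M$ be the largest value of
$d$ on a final job, or $0$ if there is none.

\begin{lemma}
\label{lem:count}
Let $g$ be a goal in DNF with $N$ connectives, and let $s=\task{g}{e}$ have a finite trace. Put
$w=D+N-M$. Then
\[
d(s)=D+N,\qquad w\;\le\;t(s)-T\;\le\;(2N+4)\,w+1.
\]
\end{lemma}

Informally, $w$ counts the steps outside the longest final job. A step adds nothing to $t(s)-T$ only
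when a single final job is left, which gives the lower bound. The upper bound is less evident, since
pending jobs may pile up and make a single step arbitrarily expensive. For this reason the proof
counts the steps passing through each node instead of the nodes passed by each step.

\section{Complexity Analysis via Ground Instances}
\label{sec:symbolic}

It remains to show that symbolic execution enumerates the jobs. We first recall the \emph{symbolic
scheme} $\mathfrak{S}^V$ of~\cite{Scheduling} for a goal $g$ in DNF and a set $V\subseteq\cA_n$ of
\emph{grounded} variables, where $n=n_{\init}(g)$.

The scheme forks at every disjunction and has one chain of nodes for each clause. Let
$b_1,\dots,b_k$ be the atoms of the clause with each $x_j$ replaced by $\alpha_{n+j}$. Node $i$ is
labelled by $b_i\sigma_i$ and carries a set $V_i$, where $\sigma_1=\varepsilon$ and $V_1=V$. The
chain ends at node $i$ if $i=k$ or if $b_i\sigma_i$ is an equality with no unifier. Otherwise an
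edge leads to node $i+1$ and puts a constraint on valuations $\nu'$ of $V_{i+1}$:
\begin{itemize}
\item If $b_i=R(\bar u)$, then $\sigma_{i+1}=\sigma_i$ and $V_{i+1}=V_i\cup\FV(\bar u\sigma_i)$. The
constraint is $\bar u\sigma_i\nu'\in\sem{R}$.
\item If $b_i$ is $u\equiv v$ and $\delta=\mgu(u\sigma_i,v\sigma_i)$, then
$\sigma_{i+1}=\sigma_i\delta$, and $V_{i+1}$ is the least superset of $V_i$ that contains
$\FV(x\delta)$ whenever it contains $x$. The constraint is $x\nu'=x\delta\nu'$ for all
$x\in V_{i+1}$.
\end{itemize}
A \emph{successor} of a valuation $\nu$ of $V_i$ is an extension of $\nu$ to $V_{i+1}$ that
satisfies the constraint. At the end of a chain there are no successors.

Fix a valuation $\rho$ of $V$. The only \emph{instance} of node $1$ is $\rho$, and the instances of
node $i+1$ are the successors of the instances of node $i$. The \emph{state} of an instance $\nu$ of
node $i$ is $\init(b_i\sigma_i\nu)$. The quantities $\cD=\cD(\mathfrak{S}^V)(\rho)$ and
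$\cT=\cT(\mathfrak{S}^V)(\rho)$ are the sums of $d$ and of $t$ over the states of all instances of
all nodes. The set $\cL=\cL(\mathfrak{S}^V)(\rho)$ consists of the states of the instances at the
ends of chains.\footnote{These are Figs.~7, 9 and~10 of~\cite{Scheduling} with the recursion
unrolled. A successor extends its predecessor, so the nested sums there meet each instance once. We
correct two evident misprints: with counter $n$ the fresh variable is $\alpha_{n+1}$, and an
extended valuation is defined on the enlarged set of variables.} We write $\cM$ for the maximum of
$d$ on $\cL$, with $\cM=0$ if $\cL$ is empty.

The scheme measures each call from an initial state, while the job runs in some other environment.
This makes no difference, because the search asks of an environment only whether certain equations
are solvable in it.

\begin{lemma}
\label{lem:invariance}
The factors $d$ and $t$ of a well-formed leaf $\task{R(\bar u)}{(\tau,m)}$, and whether they are
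finite, depend only on $R$ and on the set of ground instances of $\bar u\tau$.
\end{lemma}

Next, the successors of a valuation describe exactly the solutions of the atom.

\begin{lemma}
\label{lem:step}
For a node $i<k$ of a chain and a valuation $\nu$ of $V_i$,
\[
\{f\in[\sigma_i\nu]\mid f\models b_i\}=\bigcup_{\nu'}\,[\sigma_{i+1}\nu'],
\]
where $\nu'$ ranges over the successors of $\nu$. If $b_i$ is an equality, there is at most one
successor.
\end{lemma}

By~\eqref{eq:adequacy}, the actual answers describe the same solutions. For a call, both
descriptions group the solutions by the values of the arguments, so they agree part by part. This
gives the correspondence we need.

\begin{lemma}
\label{lem:matching}
Let $g\rho$ satisfy the restrictions of Section~\ref{sec:background}. For every clause and every
$i$, the jobs of $\init(g\rho)$ of level $i$ are in bijection with the instances of node $i$; if the
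chain has no node $i$, there are no such jobs. Each job has the same factors $d$ and $t$ as the
state of its instance.
\end{lemma}

Lemmas~\ref{lem:count} and~\ref{lem:matching} together give the main theorem.

\begin{theorem}
\label{thm:main}
Let $g$ be a goal in DNF with $N$ connectives, and let $V\subseteq\cA_{n_{\init}(g)}$. Let $\rho$
range over the valuations of $V$ for which $g\rho$ has a finite trace and satisfies groundness and
answer uniqueness. Put $\Delta=\cD-\cM+1$. If $N\ge1$, then
\[
d(\init(g\rho))=\cD+N,\qquad
\Delta\;\le\;t(\init(g\rho))-\cT\;\le\;(2N+5)(\Delta+N).
\]
In particular, with positive constants depending on $N$ alone,
\[
d(\init(g\rho))=\cD+\Theta(1),\qquad t(\init(g\rho))=\cT+\Theta(\cD-\cM+1).
\]
If $N=0$, then $d(\init(g\rho))=\cD$ and $t(\init(g\rho))=\cT$.
\end{theorem}

The $\Theta$-formulae are Theorem~4.1 of~\cite{Scheduling}. The case of a single atom is not
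separated there. We separate it because both error terms vanish in that case, so no positive lower
constant exists.

Let us return to $\app$. Write $d_\ell$ and $t_\ell$ for the factors of a call whose first two
arguments are ground lists, the first of length $\ell$, and whose third argument is a variable. The
call makes one step and becomes the body, which has $N=7$. The jobs are three equalities and, if
$\ell>0$, one recursive call. Hence $d_\ell=11(\ell+1)$. For $\ell>0$ we have $\cM=1$, so
$\Delta=11\ell+3$ and $t_\ell=t_{\ell-1}+\Theta(\ell)$. With the last two conjuncts exchanged the
recursive call is final, so $\Delta=4$ and $t_\ell=t_{\ell-1}+\Theta(1)$. These are the quadratic
and linear costs from the introduction.

\section{Evaluation}
\label{sec:evaluation}

Fig.~\ref{fig:comparison} shows what becomes of each part of the original proof. We never compute
the scheduling factor of a sum or a product. Consequently there are no minima to approximate and no
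$\Theta$-estimates to carry through an induction. We also never compare two unifiers, which removes
both the analysis of the unification algorithm and the renamings that grow along each branch.

\begin{figure}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{0.56\textwidth}|p{0.38\textwidth}|}
\hline
\textbf{In~\cite{Scheduling}} & \textbf{Here}\\
\hline
Recurrences for leaves, sums and products; approximations for one product and for iterated
products; three lemmas on $\Theta$; case analysis for disjunctions
& One count of visits (Lemma~\ref{lem:count})\\
\hline
Invariance under renaming, with injections extended along the trace
& Simulation along one fixed substitution (Lemma~\ref{lem:invariance})\\
\hline
Symbolic unification, by following Robinson's algorithm
& Two set inclusions (Lemma~\ref{lem:step})\\
\hline
Induction bounding the variables that an answer can affect; matching of substitutions up to renaming
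& Two partitions of one set (Lemma~\ref{lem:matching})\\
\hline
\end{tabular}
\caption{The parts of the two proofs}
\label{fig:comparison}
\end{figure}

The count also gives constants of the right order. The lower bound of Theorem~\ref{thm:main} is
attained by $\fresh\;x\,.\,b$ for an atom $b$. For the upper bound, take a conjunction of $N+1$
atoms whose first atom is a call that stops after $p$ steps without an answer. Then $\Delta=p+1$,
and $t-\cT=Np+N(N+1)/2\ge N(\Delta+N)/2$.

\section{Related Work}
\label{sec:related}

The theorem, the two factors and the symbolic schemes are due to Rozplokhas and
Boulytchev~\cite{Scheduling}. Two ingredients of our count are present in their work in algebraic
form. The alternation at a $\oplus$-node underlies their formula for sums, and their upper bound for
products already treats the longest continuation separately. Our contribution is to apply these
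facts to all nodes at once. Paying for a node with the steps of a job is a charging argument of the
kind familiar from amortized analysis~\cite{Tarjan}.

The sets $[\tau]$ were used by Rozplokhas, Vyatkin and Boulytchev~\cite{Certified} to relate the
operational and denotational semantics; here they also serve to compare costs. Treating unifiers
through their solution sets is classical~\cite{Unification}. The idea behind
Lemma~\ref{lem:invariance}, that a search needs only a solvability test, is that of constraint logic
programming~\cite{CLP}.

Pfingsten and Hemann~\cite{Visualizing} give a finer semantics of \mK{}, aimed at visualization, in
which a disjunction keeps its sides in place and switches a pointer. We follow nodes through time in
a similar way. Their semantics interleaves only at calls, and our bounds are not claimed for it.

\section{Discussion and Future Work}
\label{sec:discussion}

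The proof shows where each restriction enters. Lemma~\ref{lem:count} needs only termination and the
normal form of the goal itself; the bodies of the called relations may have any form. Groundness and
uniqueness are used once, in Lemma~\ref{lem:matching}, and only for non-final jobs. The normal form
cannot simply be dropped. In $R(z,x)\land\fresh\;y\,.\,y\equiv x$ the last connective is unfolded
once per answer of $R$, so $d-\cD$ need not be bounded as the value of $z$ varies.

Like the original theorem, ours concerns a search that runs to its end. The cost of finding the
first answer, a question raised in~\cite{Scheduling}, is not addressed here. It would require
knowing how far each job has advanced, which the scheme does not record.

\begin{thebibliography}{8}

\bibitem{TRS}
Friedman, D.P., Byrd, W.E., Kiselyov, O.: The Reasoned Schemer. MIT Press (2005)

\bibitem{CLP}
Jaffar, J., Lassez, J.-L.: Constraint logic programming. In: POPL 1987, pp.~111--119 (1987)

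\bibitem{Transformers}
Kiselyov, O., Shan, C., Friedman, D.P., Sabry, A.: Backtracking, interleaving, and terminating monad
transformers. In: ICFP 2005, pp.~192--203 (2005)

\bibitem{Unification}
Lassez, J.-L., Maher, M.J., Marriott, K.: Unification revisited. In: Foundations of Deductive
Databases and Logic Programming, pp.~587--625. Morgan Kaufmann (1988)

\bibitem{Visualizing}
Pfingsten, B., Hemann, J.: Visualizing miniKanren search with a fine-grained small-step semantics.
arXiv:2510.15178 (2025)

\bibitem{Scheduling}
Rozplokhas, D., Boulytchev, D.: Scheduling complexity of interleaving search. arXiv:2202.08511
(2022)

\bibitem{Certified}
Rozplokhas, D., Vyatkin, A., Boulytchev, D.: Certified semantics for relational programming. In:
APLAS 2020. Lemma numbers refer to arXiv:2005.01018

\bibitem{Tarjan}
Tarjan, R.E.: Amortized computational complexity. SIAM J. Algebraic Discrete Methods
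\textbf{6}(2), 306--318 (1985)

\end{thebibliography}

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection*{Proof of Lemma~\ref{lem:count}}

\emph{Finding the jobs in the trace.} Whenever a leaf with an atomic goal appears outside all boxes,
draw a box around it. The box holds whatever this leaf evolves into, until that is $\Diamond$. Call
the $\oplus$- and $\otimes$-nodes outside the boxes \emph{outer}. Nodes keep their identity over
time: \rn{DisjStep} keeps its node and exchanges the two sides, while \rn{ConjStep} and
\rn{ConjStepAns} keep their $\otimes$-node.

Each step either unfolds a connective of $g$ or advances one box along its own trace. No rule copies
or discards a non-terminal substate, and the goals stored in outer $\otimes$-nodes are atoms. Since
the trace reaches $\Diamond$, each connective is unfolded exactly once and each box runs to its end.

In a clause, the box for $b_1$ appears below the nodes $\otimes\,b_2,\dots,\otimes\,b_k$, listed
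upwards. A box for $b_i$ with $i>1$ is created by the node $\otimes\,b_i$, in its place or beside
it. So the $\otimes$-nodes above a new box for $b_i$ are always
$\otimes\,b_{i+1},\dots,\otimes\,b_k$. They do not change during the life of the box, because a
$\otimes$-node arises only at a leaf and disappears only when everything below it has terminated.
Sums pass answers upwards and products absorb them. Hence $\otimes\,b_{i+1}$ receives exactly the
answers of the boxes for $b_i$, and it creates one box for each. Thus the boxes are the jobs, and
\begin{equation}
\label{eq:final}
\mbox{a job is final iff there is no $\otimes$-node above it.}
\end{equation}

Say that a step \emph{visits} the outer nodes on the leftmost branch, and let $H$ be the total
number of visits. Below these nodes the branch consists either of a leaf being unfolded or of the
leftmost branch of a job. Therefore
\[
d(s)=D+N,\qquad t(s)=T+N+H.
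\]

\emph{Lower bound.} A step of a job visits nothing only if this job is the whole state. Such a job
is final by~\eqref{eq:final}, and it remains the whole state to the end, so there is at most one.
Hence $H\ge D-M$, that is, $t(s)-T\ge w$.

\medskip
\emph{Upper bound.} Let $J$ be a final job with $d(J)=M$; if there is no final job, ignore $J$
below. Exactly $w$ steps are not steps of $J$. Consecutive visits to a $\oplus$-node enter opposite
sides of it, and this gives two bounds.
\begin{enumerate}
\item \emph{Every outer node is visited at most $2w+1$ times.} Indeed, no two consecutive visits to
it are both steps of $J$: this job lies on at most one side of a $\oplus$-node, and
by~\eqref{eq:final} it lies below no $\otimes$-node.
\item An outer $\oplus$-node created by \rn{ConjStepAns} has a new job $j$ as one entire side. Say
that $j$ \emph{owns} this node. The first, third, fifth, \dots\ visits to the node are steps of $j$,
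so \emph{it is visited at most $2\,d(j)$ times}.
\end{enumerate}
A job owns at most one node. By the second bound, the nodes owned by jobs other than $J$ get at most
$2(D-M)=2(w-N)$ visits in total. At most $N+1$ outer nodes remain: one for each $\land$ and $\lor$
in $g$, and possibly one owned by $J$. Applying the first bound to them, we get
\[
t(s)-T\le N+2(w-N)+(N+1)(2w+1)=(2N+4)\,w+1.
\]
This completes the proof.\qed

\subsection*{Proof of Lemma~\ref{lem:invariance}}

Let $\bar u=(u_1,\dots,u_p)$, and let $X$ be the set of ground instances of $\bar u\tau$. Consider a
variant of Fig.~\ref{fig:rules} in which an environment holds a set $F$ of assignments instead of a
substitution. An equality $u\equiv v$ replaces $F$ by $\{f\in F\mid uf=vf\}$ and fails if this set
is empty. The other rules are unchanged. Run the variant from
\[
\task{R(\alpha_1,\dots,\alpha_p)}{(F_X,p)},\qquad
F_X=\{f\mid(\alpha_1f,\dots,\alpha_pf)\in X\}.
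\]
This trace depends only on $R$ and $X$. It suffices to show that the actual trace goes through trees
of the same shapes.

Let $\theta$ send $\alpha_i$ to $u_i$ for $i\le p$, and $\alpha_{p+j}$ to $\alpha_{m+j}$ for
$j\ge1$. Let a goal $g$ of the variant correspond to the actual goal $g\theta$, and let an
environment $([\theta\tau'],p+j)$ correspond to the actual environment $(\tau',m+j)$. Two states
correspond if they have the same shape and corresponding goals and environments.

By well-formedness, the variables $\alpha_{m+j}$ are fixed by $\tau$ and do not occur in
$\bar u\tau$. So $[\theta\tau]=F_X$, and the starting states correspond. Corresponding states pass
to corresponding states with corresponding labels:
\begin{itemize}
\item For an equality, $\{f\in[\theta\tau']\mid uf=vf\}$ is the non-empty set $[\theta\tau'\delta]$
if $\delta=\mgu(u\theta\tau',v\theta\tau')$ exists, and it is empty otherwise.
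\item \rn{Fresh} allocates $\alpha_{p+j+1}$ in the variant and $\alpha_{p+j+1}\theta$ in the actual
trace.
\item \rn{Invoke} commutes with $\theta$, as definitions contain no logic variables.
\end{itemize}
The remaining rules inspect neither terms nor environments.\qed

\subsection*{Proof of Lemma~\ref{lem:step}}

The left-hand side is $\{\sigma_ih\mid h\in Z\}$, where $Z$ is the set of assignments $h$ that
extend $\nu$ and satisfy $h\models b_i\sigma_i$. If $b_i$ is a call, then $h\in Z$ iff
$h|_{V_{i+1}}$ is a successor, so $Z=\bigcup_{\nu'}[\nu']$, as required. If $b_i\sigma_i$ is an
equality with no unifier, both sides are empty.

Otherwise $b_i\sigma_i$ is an equality with most general unifier $\delta$, and it suffices to show
that $Z=\bigcup_{\nu'}[\delta\nu']$. Recall that $\FV(x\delta)\subseteq V_{i+1}$ for all
$x\in V_{i+1}$. If $h\in Z$, then $h=\delta h$. So $\nu'=h|_{V_{i+1}}$ is a successor, and
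$h=\delta\nu'h\in[\delta\nu']$. Conversely, let $\nu'$ be a successor and $h\in[\delta\nu']$. Then
$h$ is a unifier, and $xh=x\delta\nu'=x\nu'=x\nu$ for $x\in V_i$. Thus $h\in Z$.

Finally, if two successors agree on $x$, then by the constraint they agree on $x\delta$, and hence
on $\FV(x\delta)$. They agree on $V_i$, so by the minimality of $V_{i+1}$ they are equal.\qed

\subsection*{Proof of Lemma~\ref{lem:matching}}

Fix a clause. Let $b_1,\dots,b_k$ be its atoms as in the scheme, and let $W$ be the set of their
variables. Put $n'=n_{\init}(g\rho)$. Let $\theta$ act as $\rho$ on $\cA_n$ and send $\alpha_{n+j}$
to $\alpha_{n'+j}$ for $j\ge1$. The jobs of level $i$ are well-formed leaves
$\task{b_i\theta}{(\tau,m)}$. Since counters never decrease, $\FV(x\theta)\subseteq\cA_m$ for all
$x\in W$. Say that such a job \emph{matches} an instance $\nu$ of node $i$ if
\[
[\theta\tau]|_W=[\sigma_i\nu]|_W.
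\]
In that case the job and the state $\init(b_i\sigma_i\nu)$ have the same factors. For an equality
all of them are $1$. For $b_i=R(\bar u)$, the tuples $\bar u\theta\tau$ and $\bar u\sigma_i\nu$ have
the same ground instances, and Lemma~\ref{lem:invariance} applies.

The job of level $1$ matches $\rho$. Indeed, $\theta$ agrees with $\rho$ on $V$ and maps
$W\setminus V$ injectively to variables, so $[\theta]|_W=[\rho]|_W$. Now let a job of level $i<k$
match $\nu$. By induction on $i$, it suffices to pair its answers $(\tau',m')$ with the successors
$\nu'$ of $\nu$ so that the resulting jobs and instances match.

Let $Y=\{f\in[\theta\tau]|_W\mid f\models b_i\}$. Take~\eqref{eq:adequacy} for the job and apply the
map $f\mapsto(\theta f)|_W$, which depends only on $f|_{\cA_m}$. This gives the first equality
below, and Lemma~\ref{lem:step} gives the second:
\[
\bigcup_{(\tau',m')}[\theta\tau']|_W\;=\;Y\;=\;\bigcup_{\nu'}\,[\sigma_{i+1}\nu']|_W.
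\]
All members of both unions are non-empty. We claim that the two unions have the same members, each
occurring once, which is the pairing we need.

If $b_i$ is an equality, each union has at most one member, and the claim follows. Let
$b_i=R(\bar u)$, and consider the map $f\mapsto\bar uf$ on $Y$. On a member of the left union it has
the constant value $\bar u\theta\tau'$, by groundness. These values are distinct, by answer
uniqueness. On a member of the right union it has the constant value $\bar u\sigma_i\nu'$. These
values are distinct too, since $\nu$ and $\bar u\sigma_i\nu'$ determine $\nu'$ on
$V_i\cup\FV(\bar u\sigma_i)$. So each union is the partition of $Y$ into the non-empty fibres of
this map.\qed

\subsection*{Proof of Theorem~\ref{thm:main}}

Let $s=\init(g\rho)$. By Lemma~\ref{lem:matching}, $D=\cD$ and $T=\cT$. If $N=0$, then $s$ is its
own only job, and we are done. Let $N\ge1$. An instance at the end of a chain corresponds either to
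a final job or to a failing equality, for which $d=1$, and every final job arises in this way. Hence
$M\le\cM\le M+1$, and $w=D+N-M$ satisfies
\[
\Delta\le w\le\Delta+N.
\]
Also $\Delta\ge1$, because $\cM\le\cD$. Lemma~\ref{lem:count} now gives $d(s)=\cD+N$ and
\[
\Delta\le t(s)-\cT\le(2N+5)\,w\le(2N+5)(\Delta+N)\le(2N+5)(N+1)\,\Delta.
\]
This proves both the explicit bounds and the $\Theta$-formulae.\qed

\end{document}
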